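# How often must one pay for a partially identified robust risk?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the training environments do not identify the robust risk, every predictor suffers a worst-case loss that grows linearly with the strength of the unseen shifts. This limit, due to Kostin, Gnecco and Yang, concerns a single deployment. We ask how often the price is paid when a predictor is deployed in $T$ adversarially chosen environments and can be revised after each one. Under the usual second-moment bound on the shifts, it is paid exactly once, and we solve the $T$-round problem for every $T$. We then bound the shifts by an arbitrary norm and prove a trichotomy. The price is paid once if and only if the shift set is an ellipsoid. It is paid a bounded number of times if and only if the norm satisfies a quasi-symmetry condition. For every other norm, including those describing single-variable interventions and boxes, it can be due in all $T$ rounds, even with only one unidentified direction. Finally, we show that refitting existing robustness methods can incur the price in every round even where once would suffice.

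## 1 Introduction

Causality-oriented robustness methods [2, 3] seek a predictor $\beta$ with a small robust risk $\mathcal R_{\rm rob}(\beta;u)$, the largest risk over a class of shifts when the causal parameter is $u$. Typically, the training environments only confine $u$ to a set $U$. Kostin, Gnecco and Yang [1] therefore measure achievable robustness by

$$\mathfrak M(U)=\inf_\beta\,\sup_{u\in U}\mathcal R_{\rm rob}(\beta;u).$$

They show that this quantity grows linearly in the strength of shifts in unseen directions, and that for strong shifts the optimal predictor stops using those directions.

Many predictors, however, are deployed repeatedly, for instance in one hospital after another, and each test environment later becomes training data. A shift in an unseen direction then reveals the part of $u$ that it exploits. This suggests that the price of partial identifiability is paid at most once per unseen direction. On the other hand, guarding against such a shift costs accuracy, and the shift may never arrive. We study the resulting question:

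> *How does the price of partial identifiability over $T$ deployments compare with its price in a single deployment?*

Counting unseen directions gives the wrong answer. In the model of [1], the total price equals the one-round price, however many directions are unseen (Theorem 1). For other shift sets, one unseen direction can force $T$ payments. Our main result, Theorem 2, determines for every norm which behavior occurs. The closest sequential analysis [4] gives logarithmic rates in $T$ against the best fixed predictor, but does not relate the sequential cost to the one-round cost.

Section 2 introduces the framework, Section 3 states the results, and Section 4 works through an example. Related work, a finite-sample extension and the proofs are in the appendices.

## 2 Setting

We write $\|v\|_B^2=v^\top Bv$ for a positive semidefinite matrix $B$.

### 2.1 Additive shifts and what they identify

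**Data model.** As in [1], each environment follows

$$X=A+\eta,\qquad Y=u^\top X+\xi ,$$

where the shift $A\in\mathbb R^d$ is independent of the centered noise $(\eta,\xi)$ and all second moments are finite. The variables $\eta$ and $\xi$ may be dependent. Only the law of $A$ changes between environments.

The reference environment, in which $A=0$, is known. Let $\Sigma\succ0$ be its covariance of $X$, $b$ its least squares coefficient and $\sigma^2$ its residual variance. Any other environment is obtained by adding $(A,u^\top A)$ to an independent draw from the reference law. If $N=\mathbb E[AA^\top]$, the risk is therefore

$$\mathbb E(Y-\beta^\top X)^2=\sigma^2+\|\beta-b\|_\Sigma^2+\|u-\beta\|_N^2. \tag{1}$$

**Identified sets.** An environment reveals $N=\mathbb E[XX^\top]-\Sigma$ and $Nu=\mathbb E[XY]-\Sigma b$, and its law depends on $u$ only through $Nu$. If the training shifts span $\mathcal S$ and $\|u\|_2$ has a known bound, the candidates for $u$ form the set

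$$U_{\rm eq}=\{\beta^{\mathcal S}+\alpha:\ \alpha\in\mathcal S^\perp,\ \|\alpha\|_2\le C_{\ker}\}$$

of [1], where $\beta^{\mathcal S}\in\mathcal S$ is identified. We allow any nonempty compact convex set $U$.

### 2.2 Shift bounds and the robust risk

Let $q$ be the square of a known seminorm. A shift is *admissible* if

$$\mathbb E(v^\top A)^2\le q(v)\quad\text{for all }v\in\mathbb R^d .$$

The choice $q(v)=\|v\|_M^2$ gives the second-moment bound $N\preceq M$ of [1]. The admissible deterministic shifts form the *shift set* $\mathcal A=\{a:(a^\top v)^2\le q(v)\ \forall v\}$. Since $\max_{a\in\mathcal A}(a^\top v)^2=q(v)$, the robust risk is

$$\mathcal R_{\rm rob}(\beta;u)=\sigma^2+\|\beta-b\|_\Sigma^2+q(u-\beta).$$

We denote its minimizer by $\beta_u$ and its minimum by $\mathcal R^\star(u)$. This minimum is the best per-round guarantee available to an oracle who knows $u$. The excess robust risk is

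$$\Phi(\beta;u)=\mathcal R_{\rm rob}(\beta;u)-\mathcal R^\star(u)\ \ge 0.$$

### 2.3 Repeated deployment framework

In round $t$, the learner commits to a predictor $\beta_t$. An admissible shift with second moment $N_t$ then occurs, the learner incurs the risk $\mathcal R_t(\beta_t)$ given by (1), and the law of $(X,Y)$ in that round is revealed. A strategy $\pi$ maps past laws to the next predictor. Randomization cannot help, because the risks are convex and the observations do not depend on the predictors.

**Definition 1 (Regret and the sequential minimax quantities).** The regret of $\pi$ at $u$ is

$$\mathrm{Reg}_T(\pi;u)=\sup\ \sum_{t=1}^T\big(\mathcal R_t(\beta_t)-\mathcal R^\star(u)\big),$$

where the supremum is over sequences of admissible shifts. The *price of partial identifiability* and the *minimax total risk* are

$$\mathfrak P_T(U)=\inf_\pi\sup_{u\in U}\mathrm{Reg}_T(\pi;u),\qquad \mathfrak M_T(U)=\inf_\pi\sup_{u\in U}\big\{\mathrm{Reg}_T(\pi;u)+T\mathcal R^\star(u)\big\}.$$

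Thus $\mathfrak M_1=\mathfrak M$ and $\mathfrak P_1=\inf_\beta\sup_{u\in U}\Phi(\beta;u)$. A constant strategy shows that $\mathfrak P_T\le T\mathfrak P_1$. Moreover, $\mathfrak P_T$ is nondecreasing in $T$, since an extra round with a worst-case shift adds $\Phi\ge0$.

**Definition 2 (Multiplicity).** The multiplicity $\mu_T$ of the bound $q$ is the smallest number such that $\mathfrak P_T(U)\le\mu_T\,\mathfrak P_1(U)$ for every reference environment and every $U$.

## 3 Theoretical results for repeated deployment

### 3.1 Minimax results under a second-moment bound

Let $q=\|\cdot\|_M^2$ with $M\succeq0$, and put $K=\Sigma+M$. Then

$$\beta_u=K^{-1}(\Sigma b+Mu),\qquad \Phi(\beta;u)=\|\beta-\beta_u\|_K^2 .$$

In round $t$, the part $M-N_t$ of the shift budget goes unused. The *imputation strategy* refits as if this part had occurred and had confirmed the current predictor:

$$\beta_{t+1}=\arg\min_\beta\big\{\mathcal R_t(\beta)+\|\beta-\beta_t\|^2_{M-N_t}\big\}=\beta_t+K^{-1}g_t, \tag{2}$$

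where $g_t=\mathbb E_t[X(Y-\beta_t^\top X)]$ and $\mathbb E_t$ is the expectation in round $t$.

**Theorem 1 (The price is paid once).** *Let $q=\|\cdot\|_M^2$. Every strategy with first predictor $\beta_1$ satisfies*

$$\mathrm{Reg}_T(\pi;u)\ge\Phi(\beta_1;u)\quad\text{for all }u\in\mathbb R^d\text{ and }T\ge1 .$$

*The imputation strategy attains equality for all $u$ and $T$ simultaneously.*

Hence the only decision that matters is the first predictor.

**Corollary 1 (Exact minimax values).** *Let $q=\|\cdot\|_M^2$, and let $\Pi$ be the projection onto $\mathcal S^\perp$. For all $T$ and $U$, we have $\mathfrak P_T(U)=\mathfrak P_1(U)$ and*

$$\mathfrak M_T(U)=\min_\beta\max_{u\in U}\big\{\mathcal R_{\rm rob}(\beta;u)+(T-1)\mathcal R^\star(u)\big\}.$$

*Moreover, $\mathfrak P_T(U_{\rm eq})=C_{\ker}^2\,\lambda_{\max}(\Pi MK^{-1}M\Pi)$.*

For unseen shifts of strength $\gamma'$, [1] shows that $\mathfrak M\ge\gamma'C_{\ker}^2$. In contrast, $\mathcal R^\star(u)\le\sigma^2+\|u-b\|_\Sigma^2$ for every $M$. The term that is linear in $\gamma'$ thus enters $\mathfrak M_T$ only once. Repetition also exchanges the order of play, since $\mathfrak M_T/T\to\max_{u\in U}\min_\beta\mathcal R_{\rm rob}(\beta;u)$. Both results are proved in Appendix C.1, and Appendix B gives a version with finitely many observations per round.

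### 3.2 Minimax results under general shift bounds

Many natural shift sets are not ellipsoids. Interventions on one variable at a time lead to the $\ell_1$ ball, and coordinatewise bounds lead to a box. CVaR anchor regression [5] uses sets that range from ellipsoids to polytopes.

Let $q=\|\cdot\|^2$ for an arbitrary norm. Call $(x,a)$ a *matched pair* if $\|x\|=1$, $a\in\mathcal A$ and $a^\top x=1$. In words, $a$ is a worst shift for the coefficient error $x$. Every unit vector belongs to a matched pair.

**Definition 3 (Asymmetry).** The asymmetry $\kappa$ of the norm is the smallest number $\kappa\ge1$ such that

$$1-a'^\top x\ \le\ \kappa\,(1-a^\top x')\quad\text{for all matched pairs }(x,a),\ (x',a').$$

If there is no such number, we set $\kappa=\infty$.

Finite asymmetry means that if the worst shift for one error is nearly worst for a second error, then the same holds with the two errors exchanged. Ellipsoids have $\kappa=1$.

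**Theorem 2 (Trichotomy).** *Every norm on $\mathbb R^d$ falls into exactly one of the following cases.*

*(a) The shift set is an ellipsoid. Then $\mu_T=1$ for all $T$.*

*(b) The shift set is not an ellipsoid and $\kappa<\infty$. Then $1<\mu_T\le c(\kappa)\,d$ for all $T\ge2$, where $c(\kappa)$ depends only on $\kappa$.*

*(c) $\kappa=\infty$. Then $\mu_T=T$ for all $T$. This remains true if $U$ is restricted to sets $U_{\rm eq}$ with $\dim\mathcal S^\perp=1$.*

The proof is in Appendices C.2–C.5. In particular, intermediate growth such as $\log T$ or $\sqrt T$ never occurs: if $\mu_T<T$ for a single $T$, then $\mu_T$ is bounded in $T$.

For $d\ge2$, the $\ell_r$ norms with $1<r<\infty$ and $r\ne2$ belong to case (b), and they show that the exponent of $d$ cannot be lowered. All polytopes belong to case (c), as do separate Euclidean budgets for two groups of covariates (Appendix C.6). Since polytopes approximate ellipsoids arbitrarily well, nearly identical shift sets can lie at opposite ends of the trichotomy.

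The multiplicity is a worst case over instances, and the hard instances in (c) depend on $T$. For a fixed instance, $\mathfrak P_T$ stays bounded as $T\to\infty$ (Appendix C.6). Case (c) says that the one-round price gives no control over that bound.

### 3.3 Analysis of existing robustness methods

We return to the second-moment bound and ask whether refitting a known method suffices. One option is to recompute the worst-case robust predictor of [1] on the part of $U$ that is still compatible with the data.

Another is a *reweighting strategy*, which outputs a stationary point of $\sum_e w_e\mathcal R_e$. The sum runs over the environments seen so far, including the reference. The weights sum to one, but may be negative and data dependent. For mean shifts, this covers pooled least squares, anchor regression [2], DRIG [3] and CVaR anchor regression [5], with any rule for tuning them.

**Proposition 1 (Refitting can pay in every round).** *The following hold with $M=I$ and $U$ the Euclidean unit ball, so that $\mathfrak P_T(U)\le1$.*

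*(a) There is an instance with $d=1$ on which the refitted worst-case robust predictor has regret at least $T$ for every $T$.*

*(b) For every $T$ and $\delta>0$, there is an instance with $d=2$ on which every reweighting strategy has regret at least $(1-\delta)T$.*

The first method keeps guarding against a shift that does not come. A reweighting strategy can only fit an observed shift by moving far in an unseen direction. The proof is in Appendix C.7.

## 4 A worked example

We illustrate case (c) with single-variable interventions. Let $d=2$, $q(v)=\max(v_1^2,v_2^2)$, $\Sigma=I$, $b=0$ and

$$U=\{(2,z):0\le z\le1+\delta\},\qquad 0<\delta\le 1/T .$$

We omit $\sigma^2$ from all risks and write predictors as $\beta=(1-x,\,y)$.

**One round.** Under the shift $e_1$, the risk is $2+2x^2+y^2$ for every $u\in U$. The predictor $(1,\delta)$ has robust risk $2+\delta^2$ throughout $U$. Hence $2\le\mathcal R^\star\le2+\delta^2$ on $U$, and $\mathfrak P_1\le\delta^2$. At $z=0$, the predictor $(1,0)$ shows that $\mathcal R^\star=2$.

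**Many rounds.** Take a strategy with regret at most $T\delta^2$ on $U$. Let $(1-x_t,y_t)$ be its predictors when the shift is always $e_1$. If $z=1+\delta$ and the shift in round $t$ alone is replaced by $e_2$, the risk in that round is at least $2+2(\delta-x_t-y_t)$. Every other round has risk at least $2$, so the regret bound forces

$$x_t+y_t\ge\delta-T\delta^2\quad\text{for every }t.$$

Now suppose that $z=0$ and the shift $e_2$ never comes. Since $2x^2+y^2\ge\frac23(x+y)^2$, the learner pays for this precaution in every round:

$$\mathfrak P_T\ \ge\ \tfrac23(1-T\delta)^2\,T\delta^2\ \ge\ \tfrac23(1-T\delta)^2\;T\,\mathfrak P_1 .$$

Protection costs order $\delta^2$ per round, whereas being caught without it costs order $\delta$. The learner must therefore keep it for order $1/\delta$ rounds.

## 5 Conclusion and future directions

Under a second-moment bound, the limit on robustness found in [1] is a one-time cost. Among all norm bounds, this property characterizes ellipsoids. For the other norms, the asymmetry decides whether the cost recurs a bounded number of times or can recur in every round.

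The results assume a linear model, a known shift bound and labels that arrive after each round, and we have not tested them on data. Theorem 2 is a population statement, and we have not optimized $c(\kappa)$. Open directions include the sharp dependence on $\kappa$ and the exact value of $\mathfrak P_T$ for polytopes.

# Appendix

## A Extended related work

**Robustness with several environments.** The guarantees in [1, 2, 3, 5] concern one deployment. In [6], new environments arrive sequentially, but the learner chooses them in order to estimate a causal effect. Here an adversary chooses them, and $u$ may never be identified.

**Online learning.** Treating domain generalization as a repeated game is due to [4]. Their benchmark, the best fixed predictor in hindsight, is more demanding than ours. Bounds of the type in [4, 7] therefore give $O(\log T)$ regret here, with constants that depend on conditioning. Regret against the value of an unknown game, and the use of optimism for it, appear in [8]. The geometry of norms also governs regret in online linear optimization, through martingale type [13]. That criterion is stable under small changes of the norm, whereas the one in Theorem 2 is not.

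**Borrowed techniques.** The telescoping inequality behind Theorem 1 is that of [9, Theorem 2.1]. We apply it to changing risks under a common quadratic envelope. For $\Sigma=0$ and mean shifts, it reduces to the classical bound for least mean squares [10, 11]. Appendix C.3 uses the be-the-leader argument of [12], and Appendix B adapts the online Newton step and its log-determinant bound [7].

**Convex geometry.** Quasi-symmetry of Bregman divergences is a form of the engulfing property from Monge–Ampère theory [14]. The related notions of doubling and balanced norms are studied in [15]. Lemma 1 and Step 4 of Appendix C.5 are arguments of this known type, included for completeness. To our knowledge, the link between these conditions and minimax regret is new.

## B Finitely many observations per round

Let $q=\|\cdot\|_M^2$. Suppose that round $t$ reveals only $n$ independent observations, and that the shift laws are fixed in advance.

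**A tail condition is necessary.** Let $A=Z/\sqrt p$ with probability $p$ and $A=0$ otherwise, where $Z\sim\mathcal N(0,M)$. Then $N_t=M$, so round $t$ contributes $\Phi(\beta_t;u)\ge0$ to the regret. With probability $(1-p)^{nT}$, all observations come from the reference law. Let $\bar\beta$ be the mean of $T^{-1}\sum_t\beta_t$ on such data, which does not depend on $u$. By Jensen's inequality, the expected regret is at least $(1-p)^{nT}\,T\,\Phi(\bar\beta;u)$. Letting $p\to0$ shows that the minimax expected regret is $T\mathfrak P_1(U)$ for every finite $n$.

Bounded kurtosis removes this obstruction. Put $K_t=\Sigma+N_t$ and $e=Y-\beta_u^\top X$.

**Assumption 1.** In every round, $\mathbb E_t[\|X\|_{K^{-1}}^2XX^\top]\preceq\rho K_t$ and $\mathbb E_t[e^2XX^\top]\preceq s^2K_t$.

If $\mathbb E_tZ^4\le k(\mathbb E_tZ^2)^2$ for all linear functions $Z$ of $(X,Y)$, then Cauchy–Schwarz gives Assumption 1 with $\rho=kd$ and $s^2=k\mathcal R^\star(u)$. Gaussian environments have $k=3$.

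Let $\hat K_t$ and $\hat g_t$ be the sample means of $XX^\top$ and $X(Y-\beta_t^\top X)$ in round $t$. For $\epsilon\in(0,1)$, set

$$\nu=\frac{1+2\rho/n}{1-\epsilon},\qquad Q_0=\nu K,\qquad Q_t=Q_{t-1}+\epsilon\hat K_t,\qquad\beta_{t+1}=\beta_t+Q_t^{-1}\hat g_t .$$

**Proposition 2.** *Under Assumption 1, for every $T$,*

$$\mathbb E\sum_{t=1}^T\big(\mathcal R_t(\beta_t)-\mathcal R^\star(u)\big)\le\frac{1+2\rho/n}{1-\epsilon}\,\Phi(\beta_1;u)+\frac{4s^2d}{\epsilon n}\log(1+T).$$

Under bounded kurtosis, the last term is bounded uniformly in the shift strength. The proof is in Appendix C.8.

## C Proofs

### C.1 Proof of Theorem 1 and Corollary 1

If $N_t=M$ in all rounds, the regret is $\sum_t\Phi(\beta_t;u)\ge\Phi(\beta_1;u)$. This proves the lower bound.

For the upper bound, put $r_t=\mathcal R_t(\beta_t)-\mathcal R^\star(u)$ and $\delta_t=\beta_u-\beta_t$. The function $\mathcal R_t$ is convex, has gradient $-2g_t$ at $\beta_t$, and lies below the robust risk. Hence, for every $\beta$,

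$$\mathcal R_t(\beta_t)-2g_t^\top(\beta-\beta_t)\le\mathcal R_t(\beta)\le\mathcal R^\star(u)+\|\beta-\beta_u\|_K^2 .$$

Taking $\beta=\beta_u-K^{-1}g_t$ gives, for any $\beta_t$,

$$r_t\le2g_t^\top\delta_t-\|g_t\|_{K^{-1}}^2 . \tag{3}$$

Under (2), the right side equals $\|\delta_t\|_K^2-\|\delta_{t+1}\|_K^2$. Summing over $t$ gives $\sum_tr_t\le\|\delta_1\|_K^2=\Phi(\beta_1;u)$.

The first two claims of the corollary follow by inserting this into Definition 1. For the last, the set $\{\beta_u:u\in U_{\rm eq}\}$ is a translate of the centrally symmetric set $\{K^{-1}M\alpha:\alpha\in\mathcal S^\perp,\|\alpha\|_2\le C_{\ker}\}$. Its center minimizes the largest $K$-distance to its points. That distance squared is $\max_\alpha\alpha^\top MK^{-1}M\alpha$. ∎

This also proves Theorem 2(a).

### C.2 Consequences of finite asymmetry

Assume $\kappa<\infty$. We write $\lesssim$ for inequality up to a factor that depends only on $\kappa$.

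**Lemma 1.** *The function $q$ is differentiable. Its Bregman divergence $D(y,z)=q(y)-q(z)-\nabla q(z)^\top(y-z)$ satisfies*

1. $D(y,z)\le\kappa D(z,y)$,
2. $D(x,z)\lesssim D(x,y)+D(z,y)$,
3. $D(x+y-z,\,z)\lesssim D(x,z)+D(y,z)$.

*Proof.* First define $D$ using any choice of subgradients. For $t\ge0$ and $\|x\|=1$, the subgradients of $q$ at $tx$ are the vectors $2ta$ with $(x,a)$ matched. For $s\ge0$ and $\|x'\|=1$, this gives

$$D(sx',tx)=(s-t)^2+2st\,(1-a^\top x').$$

So claim 1 holds for every choice of subgradients.

Fix $z$, a subgradient $p$ at $z$ and a vector $h\neq0$. Let $f(t)=q(z+th)-q(z)-tp^\top h$, a nonnegative convex function. At each $t>0$ where $f$ is differentiable, $D(z+th,z)=f(t)$ and $D(z,z+th)=tf'(t)-f(t)$. Claim 1 yields

$$(1+1/\kappa)f(t)\le tf'(t)\le(1+\kappa)f(t).$$

By the left inequality, $f(t)/t^{1+1/\kappa}$ is nondecreasing, so $f(t)=o(t)$ as $t\downarrow0$. Since $h$ was arbitrary and $q$ is convex, $q$ is differentiable at $z$. By the right inequality, $f(t)/t^{1+\kappa}$ is nonincreasing, so

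$$D(z+2h,z)\le2^{1+\kappa}D(z+h,z). \tag{4}$$

For claim 2, let $m=(x+z)/2$. By (4) and claim 1, $D(x,z)\lesssim D(z,m)$. Furthermore,

$$D(z,m)+D(x,m)=q(x)+q(z)-2q(m)=D(x,y)+D(z,y)-2D(m,y).$$

For claim 3, (4) gives $D(x+y-z,z)\lesssim D((x+y)/2,z)$, and $D(\cdot,z)$ is convex. ∎

Now fix a predictor $\bar\beta$ and define

$$F(u)=\mathcal R_{\rm rob}(\bar\beta;u),\qquad\psi(u)=F(u)-\mathcal R^\star(u),\qquad\Delta(u,u')=D(u-\bar\beta,\,u'-\bar\beta).$$

Note that $\Delta$ is the Bregman divergence of $F$.

**Lemma 2.** *There is $C=C(\kappa)\ge1$ such that, for all $u,u',u''$,*

$$\max\{\psi(u'),\ \Phi(\beta_{u'};u)\}\le C\big(\psi(u)+\Delta(u,u')\big), \tag{5}$$

$$\Delta(u,u')\le C\big(\Delta(u,u'')+\Delta(u',u'')\big). \tag{6}$$

*Proof.* Inequality (6) is claim 2 of Lemma 1. For (5), put $E=\psi(u)+\Delta(u,u')$ and

$$y=u-\bar\beta,\quad y'=u'-\bar\beta,\quad v=u-\beta_u,\quad v'=u'-\beta_{u'}.$$

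Optimality of $\beta_u$ means $\nabla q(v)=2\Sigma(\beta_u-b)$. Expanding the robust risk around $(\beta_u,u)$ therefore gives, for all $\beta$ and $w$,

$$\mathcal R_{\rm rob}(\beta;w)=\mathcal R^\star(u)+\nabla q(v)^\top(w-u)+D(w-\beta,v)+\|\beta-\beta_u\|_\Sigma^2 . \tag{7}$$

In particular, $\psi(u)=D(y,v)+\|\bar\beta-\beta_u\|_\Sigma^2$. Subtracting (7) at $(\beta_{u'},u')$ from (7) at $(\bar\beta,u')$ gives

$$\psi(u')+D(v',v)+\|\beta_{u'}-\beta_u\|_\Sigma^2=D(y',v)+\|\bar\beta-\beta_u\|_\Sigma^2\lesssim E. \tag{8}$$

The last step uses $D(y,y')\le E$, $D(y,v)\le E$ and Lemma 1. This bounds $\psi(u')$.

By (8) and Lemma 1, all divergences among $y,y',v,v'$ are $\lesssim E$. Since $u-\beta_{u'}=y+v'-y'$, claim 3 gives $D(u-\beta_{u'},y')\lesssim E$. Claim 2 then gives $D(u-\beta_{u'},v)\lesssim E$. Finally, by (7) and (8),

$$\Phi(\beta_{u'};u)=D(u-\beta_{u'},v)+\|\beta_{u'}-\beta_u\|_\Sigma^2\lesssim E.\qquad∎$$

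### C.3 Proof of the upper bound in Theorem 2(b)

Let $\lambda=\lceil2C^2\rceil$. For each $\bar\beta$, we construct a strategy with

$$\mathrm{Reg}_T(\pi;u)\le(\lambda+2C)\,d\;\Phi(\bar\beta;u)\quad\text{for all }u\in\mathbb R^d\text{ and all }T. \tag{9}$$

Taking the supremum over $u\in U$ and the infimum over $\bar\beta$ then gives the claim.

**The strategy.** Let $V$ be the affine space of all $u'$ with $N_su'=N_su$ in every past round $s$. It is known to the learner and contains $u$. An *epoch* ends when $V$ shrinks or time runs out. Once $V=\{u\}$, the learner plays $\beta_u$, and no further round has positive regret. There are at most $d$ earlier epochs.

Within such an epoch, define for $j\ge0$

$$J_j=\lambda F+j\,\mathcal R^\star,\qquad u_j\in\arg\min_VJ_j .$$

The learner plays $\bar\beta$ in the first $\lambda$ rounds of the epoch, and $\beta_{u_j}$ in its round $\lambda+j$ for $j\ge1$.

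The function $\mathcal R^\star$ is nonnegative and convex, being a partial minimum of a jointly convex function. The function $F$ is convex, differentiable and coercive. Hence $u_j$ exists, and first-order optimality gives

$$J_j(u')\ge J_j(u_j)+\lambda\Delta(u',u_j)\quad\text{for all }u'\in V. \tag{10}$$

**Regret of an epoch.** An epoch of at most $\lambda$ rounds has regret at most $\lambda\psi(u)$. Consider an epoch of length $\lambda+j$ with $j\ge1$.

In each round before the last, $N_t(u'-u)=0$ for all $u'\in V$. By (1), $\mathcal R_t(\beta)\le\mathcal R_{\rm rob}(\beta;u')$ for every $\beta$ and every $u'\in V$. The total risk of these rounds is thus at most

$$\lambda F(u_0)+\sum_{i=1}^{j-1}\mathcal R^\star(u_i)\le J_{j-1}(u_{j-1})\le J_{j-1}(u)-\lambda\Delta(u,u_{j-1}).$$

The first inequality follows by induction from $J_i(u_i)\ge J_{i-1}(u_{i-1})+\mathcal R^\star(u_i)$, and the second is (10). Including the last round, the regret of the epoch is at most

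$$\lambda\psi(u)-\lambda\Delta(u,u_{j-1})+\Phi(\beta_{u_j};u). \tag{11}$$

**The last round.** By (10) and $J_j(u_j)\le J_j(u_{j-1})$,

$$0\le\lambda\Delta(u_j,u_{j-1})\le J_{j-1}(u_j)-J_{j-1}(u_{j-1})\le\mathcal R^\star(u_{j-1})-\mathcal R^\star(u_j).$$

So, from $u_{j-1}$ to $u_j$, $J_{j-1}$ does not decrease and $\mathcal R^\star$ does not increase. It follows that $F(u_j)\ge F(u_{j-1})\ge\mathcal R^\star(u_{j-1})$. Put $E=\psi(u)+\Delta(u,u_j)$. The last display and (5) give

$$\lambda\Delta(u_j,u_{j-1})\le\psi(u_j)\le CE .$$

By (6) and $\lambda\ge2C^2$, we obtain $E\le\psi(u)+C\Delta(u,u_{j-1})+E/2$. Using (5) once more,

$$\Phi(\beta_{u_j};u)\le CE\le2C\psi(u)+\lambda\Delta(u,u_{j-1}).$$

Hence (11) is at most $(\lambda+2C)\psi(u)$. Summing over epochs proves (9). ∎

### C.4 Proof of the lower bound in Theorem 2(b)

Since $\mu_T\ge\mu_2$ for $T\ge2$, it suffices to show that $\mu_2\le1$ forces $q$ to be a quadratic form.

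Assume $\mu_2\le1$ and fix $w\in\mathbb R^d$. Take $U=\{u:\|u\|\le1\}$, $\Sigma=\epsilon^2I$ and $b=-w/\epsilon$, with $\epsilon\downarrow0$. Constants in $O(\cdot)$ depend only on $w$ and the norm. After subtracting a common constant from all risks, the reference risk is

$$\ell(\beta)=2\epsilon w^\top\beta+\epsilon^2\|\beta\|_2^2 .$$

Uniformly on $U$, we have $\mathcal R^\star(u)=2\epsilon w^\top u+O(\epsilon^2)$. The upper bound follows by taking $\beta=u$, and the lower bound from $\min_v\{q(v)-2\epsilon w^\top v\}=-O(\epsilon^2)$. Define

$$H(\beta,\tau)=\max_{u\in U}\{q(u-\beta)-2\tau w^\top u\}=(1+\|\beta\|)^2+O(\tau).$$

This function is jointly convex, and $H(0,0)=1$. The worst one-round regret of $\beta$ on $U$ is $\ell(\beta)+H(\beta,\epsilon)+O(\epsilon^2)$. In particular, $\mathfrak P_1\le1+O(\epsilon)$.

Take a strategy with two-round regret at most $\mathfrak P_1+\epsilon^2$ on $U$. Its first predictor $\beta_1$ has one-round regret at most $1+O(\epsilon)$. Since $\ell(\beta)\ge-O(\epsilon)\|\beta\|$, this forces $\|\beta_1\|=O(\epsilon)$.

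Let $\beta_2$ be its second predictor after a zero shift, which does not depend on $u$. A zero shift followed by a worst-case shift gives

$$\ell(\beta_1)+\ell(\beta_2)+H(\beta_2,2\epsilon)\le\mathfrak P_1+O(\epsilon^2).$$

As before, $\|\beta_2\|=O(\epsilon)$, so both $\ell$ terms are $O(\epsilon^2)$. Bounding $\mathfrak P_1$ by the regret of $\beta_2/2$ and using convexity,

$$H(\beta_2,2\epsilon)\le H(\beta_2/2,\epsilon)+O(\epsilon^2)\le\tfrac12+\tfrac12H(\beta_2,2\epsilon)+O(\epsilon^2).$$

Thus $H(\beta_2,2\epsilon)\le1+O(\epsilon^2)$. For a matched pair $(x,a)$ we have $q(x-\beta_2)\ge1-2a^\top\beta_2$, and so

$$-2a^\top\beta_2-4\epsilon w^\top x\le O(\epsilon^2).$$

Let $y_w$ be a limit point of $-\beta_2/(2\epsilon)$. Then $a^\top y_w\le w^\top x$ for all matched pairs. Equality holds because $(-x,-a)$ is also matched.

Letting $w$ run through the standard basis yields a matrix $B$ with $x=Ba$ for all matched pairs. Every unit vector occurs as $x$, so $B$ is invertible. Hence $x^\top B^{-1}x=x^\top a=1$ whenever $\|x\|=1$, and $q$ is a quadratic form. ∎

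### C.5 Proof of Theorem 2(c)

Replacing $Y$ by $Y-m^\top X$ translates $u$, $b$ and all predictors by $-m$ without changing the game. Every segment is therefore equivalent to a set $U_{\rm eq}$ with $\dim\mathcal S^\perp=1$.

Suppose that, for some $T$ and some $\mu<T$, we have $\mathfrak P_T(U)\le\mu\mathfrak P_1(U)$ for all segments $U$ and all reference environments. We show that $\kappa<\infty$. Choose $\Lambda\ge1$ and $\tau\in(0,1)$ with

$$\mu(1+1/\Lambda)<(1-\tau)^2T .$$

Fix a matched pair $(x,a)$ and $h\ne0$ with $a^\top h=0$. The function $\phi(z)=q(x+zh)-1$ is convex and vanishes at $0$. It is nonnegative because $a^\top(x+zh)=1$. We first prove that, with $B=3T\Lambda$,

$$\phi(\zeta+\tau)\le B\big(\phi(-1)+\phi(\zeta)\big)\quad\text{for all }\zeta\ge0. \tag{12}$$

**Step 1: an instance with a small one-round price.** Fix $s>\Lambda(\phi(-1)+\phi(\zeta))$ and $L>0$. With $\Pi_{h^\perp}$ the Euclidean projection onto $h^\perp$, set

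$$\Sigma=s\,\frac{hh^\top}{\|h\|_2^4}+L\,\Pi_{h^\perp},\qquad b=-\Sigma^{-1}a,\qquad U=\{x+zh:0\le z\le1+\zeta\}.$$

Subtract $\sigma^2+\|b\|_\Sigma^2+1$ from all risks. Then

$$\mathcal R_{\rm rob}(\beta;u)=\|\beta\|_\Sigma^2+2a^\top\beta+q(u-\beta)-1 .$$

Since $a^\top u=1$ on $U$, the deterministic shift $a$ produces the same law for all $u\in U$. Its risk is $\|\beta\|_\Sigma^2+(a^\top\beta)^2\ge0$. Hence $\mathcal R^\star\ge0$ on $U$, and $\beta=0$ shows that $\mathcal R^\star(x)=0$. Also, on $U$,

$$\mathcal R_{\rm rob}(h;x+zh)=s+\phi(z-1)\le(1+1/\Lambda)s .$$

Therefore $\mathcal R^\star\le2s$ on $U$ and $\mathfrak P_1\le(1+1/\Lambda)s$. By hypothesis, some strategy has regret at most $(1-\tau)^2Ts$ on $U$.

**Step 2: the strategy must lower its protection.** Let $\beta_1,\dots,\beta_T$ be its predictors under the constant shift $a$. The regret bound at $u=x$ gives $\sum_t\|\beta_t\|_\Sigma^2\le(1-\tau)^2Ts$. So in some round $t$,

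$$\beta_t=yh+r,\qquad|y|\le1-\tau,\qquad r\perp h,\qquad\|r\|_2^2\le s/L .$$

**Step 3: the adversary uses that round.** Let $u=x+(1+\zeta)h$. Use a worst-case shift in round $t$ and the shift $a$ in all other rounds. The strategy still plays $\beta_t$ in round $t$, and the other rounds have nonnegative risk. Its regret is thus at least $\mathcal R_{\rm rob}(\beta_t;u)-2sT$. It is also at most $sT$, so

$$2a^\top r+q\big(x+(1+\zeta-y)h-r\big)-1\le3sT .$$

As $L\to\infty$, we have $r\to0$ while $y$ stays bounded. Moreover, $1+\zeta-y\ge\zeta+\tau$, and $\phi$ is nondecreasing on $[0,\infty)$. Continuity of $q$ gives $\phi(\zeta+\tau)\le3sT$. Letting $s$ decrease to $\Lambda(\phi(-1)+\phi(\zeta))$ proves (12).

**Step 4: finite asymmetry.** Applying (12) to $-h$ with $\zeta=0$ gives $\phi(-\tau)\le B\phi(1)$. Applying it to $\tau h$ with $\zeta=1/\tau$ then gives

$$\phi(1+\tau^2)\le B\big(\phi(-\tau)+\phi(1)\big)\le B(B+1)\,\phi(1). \tag{13}$$

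Let $(x',a')$ be another matched pair. Put $\delta=1-a^\top x'$ and $\delta'=1-a'^\top x$, both in $[0,2]$. If $\delta\ge1/2$, then $\delta'\le4\delta$.

Otherwise, let $h=x'/(1-\delta)-x$, which satisfies $a^\top h=0$. If $h=0$, then $x'=x$ and $\delta'=0$. If $h\ne0$, then

$$\phi(1)=(1-\delta)^{-2}-1\le6\delta .$$

Furthermore, $a'^\top(x+h)\ge1$ and $a'^\top h\ge\delta'$, so

$$\phi(1+\tau^2)\ge(1+\tau^2\delta')^2-1\ge2\tau^2\delta' .$$

By (13), $\delta'\le3B(B+1)\delta/\tau^2$. The constants do not depend on the pairs, so $\kappa<\infty$. ∎

### C.6 Proof of the remarks after Theorem 2

**Polytopes and group budgets.** If $\mathcal A$ is a polytope with $d\ge2$, or a product of two Euclidean balls, then $q$ fails to be differentiable at some point. Lemma 1 gives $\kappa=\infty$.

**The $\ell_r$ norms.** Let $D_r$ be the Bregman divergence of $t\mapsto|t|^r$, where $1<r<\infty$. For matched pairs, $r(1-a^\top x')=\sum_iD_r(x_i',x_i)$. By Taylor's formula, $D_r(s,t)$ is comparable to the symmetric expression $(|s|+|t|)^{r-2}(s-t)^2$, with constants depending only on $r$. So $\kappa$ is bounded independently of $d$.

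Now take $U=[-1,1]^d$, $b=0$ and $\Sigma=\epsilon I$. The zero predictor gives $\mathfrak P_1\le d^{2/r}$. Use the shifts $e_1,\dots,e_d$ in turn. The predictor in round $t$ depends only on the first $t-1$ coordinates of $u$. We can therefore choose the $t$-th coordinate of $u$ in $\{\pm1\}$ at distance at least one from that of the predictor. This gives $\mathfrak P_d\ge d-\epsilon d^2$, and hence $\mu_d\ge d^{1-2/r}$. The exponent tends to one as $r\to\infty$.

**A fixed instance.** Play $\beta_{\hat u}$, where $\hat u$ minimizes $\mathcal R^\star$ on $U\cap V$ and $V$ is as in Appendix C.3. When $V$ does not shrink, the risk is at most $\mathcal R^\star(\hat u)\le\mathcal R^\star(u)$. Thus $\mathfrak P_T(U)\le d\sup_{u,u'\in U}\Phi(\beta_{u'};u)<\infty$. ∎

### C.7 Proof of Proposition 1

In both parts, the reference is the only training environment.

(a) Let $\Sigma=b=u=1$, so that $\mathcal R^\star(u)=\sigma^2$. The worst-case robust risk $\sigma^2+(\beta-1)^2+(1+|\beta|)^2$ is uniquely minimized at $\beta=0$. Zero shifts leave $U$ unchanged, so the method keeps playing $0$ and incurs regret $1$ per round.

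(b) Let $b=0$, $\Sigma=\mathrm{diag}(\epsilon,\epsilon^3)$ and $u=e_1$, so that $\mathcal R^\star(u)\le\sigma^2+\epsilon$. Use the constant shift $a=(1,\epsilon)/\sqrt{1+\epsilon^2}$. By (1), stationarity forces $\Sigma\beta_t\in\mathbb Ra$. That is, $\beta_t=c_t\,(1,1/\epsilon)$ for a scalar $c_t$.

If $|c_t|>\epsilon\sqrt T$ for some $t$, replace the shift in that round by $e_2$. The risk in that round exceeds $\sigma^2+T$, and all other risks are at least $\sigma^2$. The regret is then at least $(1-\epsilon)T$.

Otherwise, for small $\epsilon$, every round contributes at least $(1-2\epsilon\sqrt T)^2/(1+\epsilon^2)-\epsilon$. Choosing $\epsilon$ small enough in terms of $T$ and $\delta$ completes the proof. ∎

### C.8 Proof of Proposition 2

We use $r_t$ and $\delta_t$ from Appendix C.1. Since $\mathcal R_t(\beta_u)\le\mathcal R^\star(u)$, we have $r_t\le2g_t^\top\delta_t-\|\delta_t\|_{K_t}^2$. Combining this with (3), with weights $1-1/\nu$ and $1/\nu$, gives

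$$r_t\le2g_t^\top\delta_t-\frac1\nu\|g_t\|_{K^{-1}}^2-\Big(\epsilon+\frac{2\rho}{n\nu}\Big)\|\delta_t\|_{K_t}^2 . \tag{14}$$

Let $W_t=\|\delta_t\|_{Q_{t-1}}^2$. The update and $Q_t\succeq Q_{t-1}$ give

$$W_{t+1}\le W_t+\epsilon\|\delta_t\|_{\hat K_t}^2-2\hat g_t^\top\delta_t+\|\hat g_t\|_{Q_{t-1}^{-1}}^2 .$$

Let $\mathbb E_t$ condition on the earlier rounds, and put $\tau_t=\operatorname{tr}(Q_{t-1}^{-1}K_t)$. The residual of $\beta_t$ is $e+\delta_t^\top X$, and $Q_{t-1}\succeq\nu K$. Independence and Assumption 1 therefore give

$$\mathbb E_t\|\hat g_t\|_{Q_{t-1}^{-1}}^2\le\frac1\nu\|g_t\|_{K^{-1}}^2+\frac{2\rho}{n\nu}\|\delta_t\|_{K_t}^2+\frac{2s^2}n\tau_t .$$

Together with (14), this yields

$$r_t\le W_t-\mathbb E_tW_{t+1}+\frac{2s^2}n\tau_t . \tag{15}$$

It remains to bound $\sum_t\tau_t$. Let $Z_t=\epsilon\,Q_{t-1}^{-1/2}\hat K_tQ_{t-1}^{-1/2}$, so that $\mathbb E_t\operatorname{tr}Z_t=\epsilon\tau_t$. By Assumption 1 and $K_t\preceq K$,

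$$\mathbb E_t[\hat K_tK^{-1}\hat K_t]\preceq(1+\rho/n)K_t\preceq\nu K_t .$$

Hence $\mathbb E_t\operatorname{tr}Z_t^2\le\epsilon^2\tau_t$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we get $\mathbb E_t\log\det(I+Z_t)\ge\epsilon\tau_t/2$. Summing over $t$ and using Jensen's inequality,

$$\frac\epsilon2\,\mathbb E\sum_{t=1}^T\tau_t\le\mathbb E\log\frac{\det Q_T}{\det Q_0}\le d\log(1+T).$$

Summing (15) and using $W_1=\nu\,\Phi(\beta_1;u)$ proves the claim. ∎
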